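\documentclass{llncs}

\usepackage{amsmath, amssymb}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\defin}[1]{\textbf{#1}}
\newcommand{\val}[1]{[\![ #1 ]\!]}
\renewcommand{\phi}{\varphi}
\newcommand{\Next}{\bigcirc}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Lwh}{\mathcal{L}_{wh}}
\newcommand{\LK}{\mathcal{L}_{K,wh}}
\newcommand{\Lst}{\mathcal{L}_{*}}
\newcommand{\Lfc}{\mathcal{L}_{fc}}
\newcommand{\Int}{\mathit{int}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\rk}{\mathit{rk}}
\newcommand{\up}{{\uparrow}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Nats}{\mathbb{N}}
\newcommand{\kw}[1]{\mathsf{#1}}
\newcommand{\load}{\mathit{load}}

\title{Chance and Iteration in Open Dynamic Topological Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Bjorndahl \cite{Bj18} represents a nondeterministic program as a function whose outcome cannot be observed in advance. Observations form a topology, and perfect recall amounts to the function being open. He asks how this account relates to chance, and whether it should be extended with loops. We address both questions for open maps and for guards that do not mention knowledge. Our main result is a finite representation theorem: a formula about knowability and while programs is satisfiable if and only if it has positive chance in a finite Markov model whose transitions preserve open sets. It is then also satisfiable on the real line, by Borel open maps. Satisfiability is therefore recursively enumerable. Validity is not: it is $\Pi^0_1$-complete, already for formulas with a single loop. The same results hold for the language of Kremer and Mints over total open maps, reversing what is known for continuous maps. Finally, for classes of models defined by an intuitionistic formula, we show that the logic is decidable if that formula fails on some finite chain, and is not recursively axiomatizable otherwise.
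\end{abstract}

\section{Introduction} \label{sec:int}

\emph{Dynamic topological logic} (DTL) is a logic of functions acting on topological spaces \cite{ADN97,KM05}. Bjorndahl \cite{Bj18} turns it into an account of nondeterminism. Open sets are the observations available to an agent, a program is a function on states, and $\phi$ is a possible outcome of the program when no observation excludes that $\phi$ will result. The continuous functions are then the deterministic programs, so a theory of nondeterminism must give up the standard assumption of DTL. What it keeps is \emph{openness}, a form of perfect recall that is used both to validate the sequencing axiom and to update knowledge.

Is there any logical difference between what cannot be predicted and what is left to chance? And can we reason about loops in this setting? Chance and loops are both among the problems with which \cite{Bj18} closes, and they belong together. It is in the long run that possibility and positive chance come apart: a fair coin may land tails forever, but the chance that it does so is zero.

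We add conditionals and loops to Bjorndahl's open models, retaining his rule that a guard may mention what is knowable but not what is known. We prove three theorems.
\begin{enumerate}
\item \emph{Finite representation} (Theorem \ref{thm:rep}). A formula about knowability and program execution is satisfiable just in case it has positive chance in a \textit{finite} Markov model with an observation topology and perfect recall. Every such formula is also satisfiable on the real line, by Borel open maps.
\item \emph{Exact degree} (Theorem \ref{thm:deg}). Validity is $\Pi^0_1$-complete, with or without the knowledge modality. So the axiomatization in \cite{Bj18} has no recursive extension that is sound and complete for loops.
\item \emph{Dichotomy} (Theorem \ref{thm:dic}). Suppose the topology is required to validate a given intuitionistic formula. If that formula fails on a finite chain, the logic is decidable. Otherwise it is not recursively axiomatizable.
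\end{enumerate}

These results also apply to the original language of DTL, with ``next'' and ``henceforth'', over total open maps. To our knowledge that case has not been treated before; Table \ref{tbl:dtl} compares it with the two that have. For continuous maps no effective finite representation is possible, since the logic is recursively enumerable but undecidable, and the real line is incomplete even without ``henceforth'' \cite{Sl03}. For open maps it is satisfiability that has finite certificates, and the real line is complete.

\begin{table}
\caption{Validity in the language of Kremer and Mints}\label{tbl:dtl}
\centering
\begin{tabular}{l@{\qquad}l}
\toprule
Continuous maps & undecidable \cite{KKWZ06b}, recursively enumerable \cite{FD09}\\
Homeomorphisms & not recursively enumerable \cite{KKWZ06a}\\
Open maps & $\Pi^0_1$-complete (Theorem \ref{thm:deg})\\
\bottomrule
\end{tabular}
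\end{table}

Several of our tools are borrowed. Our quasimodels adapt those of Fern\'andez-Duque \cite{FD09}, with the confluence condition reversed. Kruskal's theorem and unreliable machines were brought to this subject in \cite{GKWZ06,KKWZ06b}; there the tree theorem makes a search terminate, while here it folds an infinite model into a finite one. The lower bound uses Mayr's budget construction for lossy counter machines \cite{Ma03}. The qualitative logic of Markov chains with fully observable states is due to Lehmann and Shelah \cite{LS82}.

Section \ref{sec:rev} introduces the models and languages. Section \ref{sec:cha} defines chance models and states the representation theorem, whose central implication is proved in Section \ref{sec:fin}. Section \ref{sec:axi} establishes the exact degree and the dichotomy, and Section \ref{sec:fut} lists some remaining problems. Supporting proofs are in Appendix \ref{app:prf}.

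\section{Review and Motivation} \label{sec:rev}

Let $\textsc{prop}$ be a countably infinite set of primitive propositions and $\Pi_0$ a nonempty countable set of \emph{atomic programs}. A partial function on a space is \defin{open} if the image of each open set is open. Throughout, a \defin{model} is a tuple $M = (X,\cT,(f_a)_{a \in \Pi_0},v)$, where $(X,\cT)$ is a nonempty topological space, each $f_a$ is an open partial function on $X$, and $v: \textsc{prop} \to 2^X$. These are the dynamic topological subset models of \cite{Bj18}. A model is \defin{total} if every $f_a$ is.

The formulas and programs of $\Lwh$ are generated together:
\begin{align*}
\phi &::= p \mid \lnot\phi \mid \phi \land \phi \mid \Box\phi \mid \Next_\pi \phi\\
\pi &::= a \mid \phi? \mid \pi;\pi \mid \kw{if}\ \phi\ \kw{then}\ \pi\ \kw{else}\ \pi \mid \kw{while}\ \phi\ \kw{do}\ \pi.
\end{align*}
We set $\val{p} = v(p)$, treat the connectives classically, and put
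$$\val{\Box\phi} = \Int\val{\phi}, \qquad \val{\Next_\pi\phi} = f_\pi^{-1}\val{\phi}.$$
Thus $\Box\phi$ says that $\phi$ is knowable, and $\Next_\pi\phi$ that $\pi$ will in fact terminate in a $\phi$-state. We write $\Diamond$ for $\lnot\Box\lnot$. Bjorndahl's reading of ``$\phi$ is a possible outcome of $\pi$'' is $\Diamond\Next_\pi\phi$.

As in \cite{Bj18}, a test succeeds only if its condition can be verified, so $f_{\phi?}$ is the identity on $\val{\Box\phi}$. Sequencing is composition: $f_{\pi;\pi'} = f_{\pi'} \circ f_\pi$. Conditionals and loops are built from tests in the usual way:
$$f_{\kw{if}\,\phi\,\kw{then}\,\pi\,\kw{else}\,\pi'} = f_{\phi?;\pi} \cup f_{(\lnot\phi)?;\pi'},
\qquad
f_{\kw{while}\,\phi\,\kw{do}\,\pi} = \bigcup_{n \geq 0} f_{(\lnot\phi)?} \circ (f_{\phi?;\pi})^n.$$
In particular, a program crashes on the boundary of its guard. Both unions are of functions with disjoint domains, so by induction every $f_\pi$ is an open partial function.

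The language $\LK$ adds formulas $K\phi$, but no new programs. It is interpreted at \emph{epistemic scenarios} $(x,U)$, where $x \in U \in \cT$. Primitive propositions depend on $x$ alone. Writing $\val{\phi}^U$ for $\{y \in U : (y,U) \models \phi\}$, the modal clauses are those of \cite{Bj18}:
\begin{eqnarray*}
(x,U) \models K\phi & \textrm{ iff } & \val{\phi}^U = U\\
(x,U) \models \Box\phi & \textrm{ iff } & x \in \Int\val{\phi}^U\\
(x,U) \models \Next_\pi\phi & \textrm{ iff } & f_\pi(x) \textrm{ is defined and } (f_\pi(x),f_\pi(U)) \models \phi.
\end{eqnarray*}
Say that $M$ \defin{realizes} a set $\Gamma$ of $K$-free formulas if each member of $\Gamma$ is true somewhere in $M$, not necessarily at the same point. The next lemma, proved in Appendix \ref{app:kno}, lets us set $K$ aside.

\begin{lemma} \label{lem:kno}
From $\phi \in \LK$ one can compute finite sets $\Gamma_1,\ldots,\Gamma_n \subseteq \Lwh$ such that, in every model, $\phi$ holds at some scenario iff some $\Gamma_i$ is realized.
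\end{lemma}

The language $\Lst$ of Kremer and Mints has a single atomic program $a$ and the modalities $\Box$, $\Next = \Next_a$, and $*$. It is interpreted in total models, with $\val{{*}\phi} = \bigcap_{n \geq 0} f_a^{-n}\val{\phi}$. Unlike a loop of $\Lwh$, the operator $*$ responds to whether $\phi$ is true, observably or not.

It is convenient to prove the positive results for one language that contains both $\Lwh$ and $\Lst$. A \defin{flowchart} $\pi$ has finitely many \emph{lines}, one of which is its entry. Each line carries an instruction of one of three forms:
$$\textrm{``do $a$, go to $l$''}, \qquad \textrm{``if $\chi$ go to $l$, else go to $l'$''}, \qquad \textrm{``stop''}.$$
Here the guard $\chi$ is simply evaluated at the current state. We let $f_\pi(x)$ be the state in which the execution from $x$ stops. It is undefined if the execution runs forever or calls some $f_a$ outside its domain. The language $\Lfc$ has the same formula grammar as $\Lwh$, with $\pi$ ranging over flowcharts whose guards are previously constructed formulas.

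Programs of $\Lwh$ compile into flowcharts in the standard way: a guard $\phi$ is handled by testing $\Box\phi$ and $\Box\lnot\phi$, and a crash is a line that always jumps to itself. Also, ${*}\phi$ is equivalent in total models to $\lnot\Next_\pi\top$, where $\pi$ repeats $a$ until $\phi$ is false. We therefore regard $\Lwh$ and $\Lst$ as fragments of $\Lfc$.

\section{Topology, Chance, and Measurement} \label{sec:cha}

\subsection{Chance Models}

Suppose now that the state does \textit{not} determine the outcome of a program, but only its probability distribution. A \defin{chance model} is a tuple $C = (W,\cT,(P_a)_{a \in \Pi_0},v)$, where $(W,\cT)$ is a nonempty countable space, $v$ is a valuation, and each $P_a: W \times W \to [0,1]$ is a matrix with row sums at most $1$. The missing mass is the chance of crashing, and $C$ is \defin{total} if all row sums equal $1$. Perfect recall is the requirement that
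$$P_a(U) = \{w' : P_a(w,w') > 0 \textrm{ for some } w \in U\}$$
be open whenever $U$ is. We make this part of the definition.

The sample points are analogues of the networks in \cite[Appendix A.2]{Bj18}. A \defin{network} is a partial function $\alpha$ from $\Pi_0^*$ to $W$ with the following properties. It is defined at the empty word, and $\alpha(\eps)$ is called its \emph{root}. If $\alpha(ua)$ is defined, then so is $\alpha(u)$, and $P_a(\alpha(u),\alpha(ua)) > 0$. If $\alpha(u)$ is defined and its row of $P_a$ sums to $1$, then $\alpha(ua)$ is defined. The \emph{shift} $\sigma_a\alpha$ is the network $u \mapsto \alpha(au)$; it exists when $\alpha(a)$ does. Let $\mu_w$ be the law of the random network with root $w$ in which, given $\alpha(u)$, each $\alpha(ua)$ is drawn independently from $P_a(\alpha(u),\cdot)$.

Formulas of $\Lfc$ denote Borel sets of networks. The connectives and programs are interpreted as before, with $f_a = \sigma_a$, while
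\begin{eqnarray*}
\alpha \in \val{p} & \textrm{ iff } & \alpha(\eps) \in v(p)\\
\alpha \in \val{\Box\phi} & \textrm{ iff } & \alpha(\eps) \in \Int\{w : \mu_w\val{\phi} = 1\}.
\end{eqnarray*}
So $\Diamond\Next_\pi\phi$ now says that every observation is compatible with a \textit{positive chance} that $\pi$ yields $\phi$. A chance model \defin{realizes} $\Gamma$ if for each $\phi \in \Gamma$ there is a $w$ with $\mu_w\val{\phi} > 0$.

\subsection{Nondeterminism as Chance}

\begin{theorem} \label{thm:rep}
For every finite $\Gamma \subseteq \Lfc$, the following are equivalent:
\begin{enumerate}
\item $\Gamma$ is realized in some model;
\item $\Gamma$ is realized in some chance model;
\item $\Gamma$ is realized in some finite chance model;
\item $\Gamma$ is realized in a model on $\Reals$, with its usual topology, in which the maps $f_a$ and the sets $v(p)$ are Borel.
\end{enumerate}
The equivalence also holds when all models and chance models are required to be total.
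\end{theorem}

Thus the valid formulas of $\Lfc$ are exactly those that hold almost surely in all finite chance models. By Lemma \ref{lem:kno}, the real line is complete for $\LK$ as well.

The finiteness in (3) depends on the topology. Consider ${*}(\lnot h \land \Diamond\Next h)$: the coin could always land heads, but never does. In a finite total chance model with the discrete topology this has chance zero, since the nonzero chances of heads are bounded away from $0$. (Finite and countable Markov chains are known to have different logics \cite{LS82}.) But take three states: \textit{fair}, which passes to itself or to \textit{heads} with equal chance, and two absorbing states, \textit{stuck} and \textit{heads}. Let $h$ hold only at \textit{heads}, and let the agent observe only whether $h$ holds. At \textit{stuck} the formula has chance $1$. Theorem \ref{thm:rep} says that finitely many hidden states always suffice.

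The implications (3)$\Rightarrow$(2) and (4)$\Rightarrow$(1) are trivial. The next two propositions, proved in Appendices \ref{app:nul} and \ref{app:rea}, give (2)$\Rightarrow$(1) and (3)$\Rightarrow$(4). The first says that chance becomes ignorance once we treat a sufficiently typical network as a state of which only the root can be observed. For a set $X$ of networks and $U \subseteq W$, write $X_U = \{\alpha \in X : \alpha(\eps) \in U\}$.

\begin{proposition} \label{pro:nul}
Every chance model $C$ has a countable set $X$ of networks such that:
\begin{enumerate}
\item[(a)] $X$ is closed under the shifts;
\item[(b)] if $\beta \in X$ and $P_a(w,\beta(\eps)) > 0$, then $\beta = \sigma_a\alpha$ for some $\alpha \in X_{\{w\}}$;
\item[(c)] for all $w$ and $\phi$, $X_{\{w\}}$ meets $\val{\phi}_C$ iff $\mu_w\val{\phi}_C > 0$.
\end{enumerate}
The open sets $X_U$ \textup{(}$U \in \cT$\textup{)}, the shifts, and the valuation $p \mapsto X_{v(p)}$ make $X$ a model $M_C$, in which $\val{\phi}_{M_C} = X \cap \val{\phi}_C$ for all $\phi \in \Lfc$. If $C$ is total, so is $M_C$.
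\end{proposition}

\begin{proposition} \label{pro:rea}
If $C$ is finite, there is a model on $\Reals$, with Borel maps and Borel valuation, that realizes every set realized in $M_C$. It is total if $C$ is.
\end{proposition}

It remains to prove (1)$\Rightarrow$(3).

\section{Quasimodels and Finite Representation} \label{sec:fin}

\subsection{Quasimodels}

Write $\pi[l]$ for the flowchart $\pi$ with its entry moved to line $l$. A finite set $\Sigma \subseteq \Lfc$ is \defin{closed} if it is closed under subformulas, guards included, and contains $\Next_{\pi[l]}\phi$ for all lines $l$ whenever it contains $\Next_\pi\phi$. Every finite set extends effectively to a closed one. Fix a closed $\Sigma$. In this section, $a$ ranges over the atomic programs occurring in $\Sigma$.

Consider a structure $Q = (W,\leq,(S_a)_a,\lambda)$, where $\leq$ is a preorder on a nonempty set $W$, each $S_a$ is a binary relation on $W$, and $\lambda: W \to 2^\Sigma$. We write $\up w$ for $\{z : w \leq z\}$, and we always topologize a preorder by its up-sets.

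Each $\Next_\pi\phi \in \Sigma$ has an \defin{execution graph} over $Q$. Its nodes are the pairs $(w,l)$ with $w \in W$ and $l$ a line of $\pi$. If $l$ reads ``do $a$, go to $l'$'', there is an edge from $(w,l)$ to $(w',l')$ whenever $w S_a w'$. If $l$ tests $\chi$, there is a single edge, to $(w,l')$, where $l'$ is the line selected according to whether $\chi \in \lambda(w)$. If $l$ reads ``stop'', then $(w,l)$ is a \emph{stop node} and has no outgoing edges. The node $(w,l)$ is \defin{marked} if $\Next_{\pi[l]}\phi \in \lambda(w)$.

We call $Q$ a \defin{quasimodel} if the following hold for all the relevant formulas in $\Sigma$.
\begin{description}
\item[(Q1)] $\lnot\phi \in \lambda(w)$ iff $\phi \notin \lambda(w)$; and $\phi \land \psi \in \lambda(w)$ iff $\phi,\psi \in \lambda(w)$.
\item[(Q2)] $\Box\phi \in \lambda(w)$ iff $\phi \in \lambda(z)$ for all $z \geq w$.
\item[(Q3)] If $w S_a w' \leq z'$, then $z S_a z'$ for some $z \geq w$.
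\item[(Q4)] In the execution graph of $\Next_\pi\phi$, the ends of any edge are both marked or both unmarked, and a stop node $(w,l)$ is marked iff $\phi \in \lambda(w)$.
\item[(Q5)] In that graph, every marked node has a path to a stop node.
\end{description}
Condition (Q3) says that $S_a$ carries open sets to open sets. A quasimodel is \defin{locally finite} if each $\up w$ is finite. For finite $Q$, all five conditions are decidable.

\subsection{From Models to Finite Quasimodels}

The \defin{type} of a point of a model is the set of formulas of $\Sigma$ true at it. Our first step uses perfect recall to dispose of the original topology.

\begin{lemma} \label{lem:his}
For every model $M$ there is a locally finite quasimodel whose labels are exactly the types of points of $M$.
\end{lemma}

\begin{proof}
A \emph{history} is a string $w = \theta_0 a_1 \theta_1 \cdots a_n \theta_n$, with $n \geq 0$, that is traced by some points $x_0,\ldots,x_n$. By this we mean that $x_i$ has type $\theta_i$ and $x_i = f_{a_i}(x_{i-1})$. Let $W$ be the set of histories, let $\lambda(w) = \theta_n$, and let $w S_a w'$ iff $w'$ has the form $wa\theta$. Put $w \leq w'$ iff $w' = \theta'_0 a_1 \theta'_1 \cdots a_n \theta'_n$, with the same programs, and for each $i$ every formula $\Box\psi$ in $\theta_i$ is in $\theta'_i$. This is a preorder, and each $\up w$ is finite.

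(Q1) is clear. For (Q3), let $z$ be $z'$ with its last step removed. (Q4) holds because each label is the type of a point, and the labels at the ends of an $S_a$-edge are the types of some $x$ and $f_a(x)$. For (Q5), let $(w,l)$ be marked and let $x_0,\ldots,x_n$ trace $w$. The execution of $\pi[l]$ from $x_n$ stops, and appending its atomic steps to $w$ gives the required path.

For (Q2), if $\Box\phi \in \lambda(w)$ and $w \leq z$, then the type $\lambda(z)$ contains $\Box\phi$ and hence $\phi$. Suppose instead that $\Box\phi \notin \lambda(w)$, and let $x_0,\ldots,x_n$ trace $w$. Define
$$N_i = \bigcap_{\Box\psi \in \theta_i} \val{\Box\psi}, \qquad V_0 = N_0, \qquad V_i = f_{a_i}(V_{i-1}) \cap N_i.$$
Because the maps are open, each $V_i$ is an open neighbourhood of $x_i$. So $\phi$ fails at some $y_n \in V_n$. Working backwards, choose $y_{i-1} \in V_{i-1}$ with $f_{a_i}(y_{i-1}) = y_i$. These points trace a history $z \geq w$ with $\phi \notin \lambda(z)$. \qed
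\end{proof}

The sets $\up w$ may grow without bound as histories lengthen. The key observation is that a state with a richer neighbourhood may adopt the future of a state with a poorer one. Indeed, (Q3) asks only that each later possibility have an earlier source, and a richer neighbourhood has more sources.

A \defin{simulation} on $Q$ is a relation $Z \subseteq W \times W$ such that $w Z w'$ implies that $\lambda(w) = \lambda(w')$ and that for every $z \geq w$ there is a $z' \geq w'$ with $z Z z'$. Let $\sqsubseteq$ be the union of all simulations. It is a preorder and is itself a simulation. The next lemma is a consequence of Kruskal's theorem (Appendix \ref{app:kru}).

\begin{lemma} \label{lem:kru}
In a locally finite quasimodel there is a finite $B \subseteq W$ such that each $w \in W$ has some $b \in B$ with $b \sqsubseteq w$.
\end{lemma}

\begin{proposition} \label{pro:fin}
For every model $M$ there is a finite quasimodel whose labels are exactly the types of points of $M$.
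\end{proposition}

\begin{proof}
Take $Q$ from Lemma \ref{lem:his} and $B$ from Lemma \ref{lem:kru}. In each of the finitely many execution graphs, and for each marked node $(b,l)$ with $b \in B$, choose a path to a stop node. Let $F$ be the $\leq$-upward closure of $B$ together with the states on these paths. By local finiteness, $F$ is finite. Restrict $\leq$ and $\lambda$ to $F$, and for $w,w' \in F$ define
$$w S'_a w' \quad \textrm{iff} \quad w_0 S_a w' \textrm{ for some } w_0 \in W \textrm{ with } w_0 \sqsubseteq w.$$
Since $B \subseteq F$, no label has been lost. (Q1) is inherited, and so is (Q2), as $F$ is an up-set. (Q4) is inherited because $w_0 \sqsubseteq w$ implies $\lambda(w_0) = \lambda(w)$.

For (Q3), suppose $w S'_a w' \leq z'$, with witness $w_0$. By (Q3) in $Q$, there is a $z_0 \geq w_0$ with $z_0 S_a z'$. Since $\sqsubseteq$ is a simulation, there is a $z \geq w$ with $z_0 \sqsubseteq z$. Then $z \in F$ and $z S'_a z'$.

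For (Q5), let $(w,l)$ be marked and pick $b \in B$ with $b \sqsubseteq w$. Then $(b,l)$ is marked, so we chose a path from it. The tests that precede the first atomic step of this path have the same results at $w$ as at $b$. If the path has no atomic step, we have reached a stop node. Otherwise its first atomic step uses an edge $b S_a w'$, and $w S'_a w'$ by definition. From there we follow the rest of the chosen path, which is possible because $S'_a$ contains the restriction of $S_a$ to $F$. \qed
\end{proof}

\subsection{From Finite Quasimodels to Chance}

A quasimodel promises only that a marked execution \textit{can} be completed. When there are finitely many states, random choice completes it almost surely.

\begin{lemma} \label{lem:mar}
Every finite quasimodel $Q$ yields a chance model on the space $(W,\leq)$ such that, for $\phi \in \Sigma$, $\mu_w\val{\phi}$ is $1$ if $\phi \in \lambda(w)$ and $0$ otherwise. It is total if each $S_a$ is serial.
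\end{lemma}

\begin{proof}
Let $P_a(w,\cdot)$ be uniform on the $S_a$-successors of $w$, and zero if there are none. Programs not occurring in $\Sigma$ get the identity matrix. Let $v(p) = \{w : p \in \lambda(w)\}$. By (Q3) this is a chance model. We argue by induction on formulas. The atomic and Boolean cases follow from the definition of $v$ and (Q1), and the case of $\Box$ from (Q2).

Consider $\Next_\pi\phi$. A network $\alpha$ with root $w$ determines a walk in the execution graph, starting from $w$ and the entry line. At a test the walk follows the unique edge. At ``do $a$'', after earlier atomic steps $u$, it moves to the state $\alpha(ua)$, or crashes if there is none. Under $\mu_w$ this walk is a finite Markov chain in which every edge has positive probability.

Given that $\alpha(u) = w'$, the subnetwork of $\alpha$ at $u$ has law $\mu_{w'}$. There are countably many $u$. So by the inductive hypothesis, almost surely every subnetwork of $\alpha$ agrees with the label of its root on $\phi$ and on all guards of $\pi$. In that event the walk follows the actual execution of $\pi$, and by (Q4), $\alpha \in \val{\Next_\pi\phi}$ iff the walk reaches a marked stop node.

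If the starting node is unmarked, (Q4) makes this impossible. If it is marked, then by (Q4) and (Q5) every reachable node is marked and has a path to a stop node; in particular, the walk cannot crash. Since the chain is finite, it reaches a stop node almost surely. \qed
\end{proof}

We can now finish the proof of Theorem \ref{thm:rep}. If $M$ realizes $\Gamma$, take a closed $\Sigma \supseteq \Gamma$ that contains $\Next_a\top$ for each $a$ occurring in it. Proposition \ref{pro:fin} and Lemma \ref{lem:mar} give a finite chance model realizing $\Gamma$. If $M$ is total, every label contains $\Next_a\top$, so (Q5) makes $S_a$ serial and the chance model is total too. This proves (1)$\Rightarrow$(3).

\begin{corollary} \label{cor:re}
The satisfiable formulas of $\Lfc$ and of $\LK$ are recursively enumerable, both over all models and over total models.
\end{corollary}

\begin{proof}
With $\Sigma$ as above, $\Gamma$ is realized in a (total) model iff there is a finite (serial) quasimodel in which each member of $\Gamma$ belongs to some label. We can search for such a quasimodel. For $\LK$, first apply Lemma \ref{lem:kno}. \qed
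\end{proof}

\section{Axiomatization and Its Limits} \label{sec:axi}

By Corollary \ref{cor:re}, a recursive axiomatization would give a decision procedure. We now show that there is none.

\begin{theorem} \label{thm:deg}
Validity is $\Pi^0_1$-complete for each of $\Lwh$, $\LK$, and $\Lfc$, both over all models and over total models, and for $\Lst$ over total models. In $\Lwh$, satisfiability is already $\Sigma^0_1$-hard for formulas
$$\phi \land \Box\Next_{\kw{while}\,\gamma\,\kw{do}\,a}\psi$$
in which the only program occurring in $\phi$, $\gamma$, or $\psi$ is $a$.
\end{theorem}

Informally, it is undecidable whether a given precondition is consistent with being able to know, in advance, that a single loop will terminate correctly.

\subsection{Counting with Observations}

We store a number in a set by means of Hausdorff's difference hierarchy. For $E \subseteq X$, let $\rho E = \cl(E) \setminus E$. For open $V$, the \defin{rank} $\rk_V(E)$ is the least $n$ with $V \cap \rho^n E = \emptyset$, or $\infty$ if there is none. An open set that misses $E$ also misses $\rho E$, so
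\begin{equation} \label{eq:pre}
\rk_V(\rho E) = \max(\rk_V(E) - 1, 0).
\end{equation}
The formula $\rho p := \Diamond p \land \lnot p$ therefore subtracts one from the number stored in $p$. An open map may lose rank, but it cannot create any.

\begin{lemma} \label{lem:rnk}
Let $f$ be open, and let $V \subseteq \mathrm{dom}(f)$ and $V' \subseteq f(V)$ be open sets. If $V \cap E = V \cap f^{-1}(E')$, then $\rk_{V'}(E') \leq \rk_V(E)$.
\end{lemma}

\begin{proof}
Let $E_n$ be $E$ for even $n$ and $X \setminus E$ for odd $n$. Then
\begin{equation} \label{eq:alt}
\rho^{n+1}E = \cl(\rho^n E) \cap E_{n+1}.
\end{equation}
For $n = 0$ this is the definition. Given (\ref{eq:alt}), we have $\cl(\rho^{n+1}E) \subseteq \cl(\rho^n E)$, and so $\rho^{n+2}E = \cl(\rho^{n+1}E) \setminus E_{n+1}$, which is the next case.

It suffices to show that $V \cap f^{-1}(\rho^n E') \subseteq \rho^n E$ for all $n$. The case $n = 0$ is given. Suppose $x \in V$ and $f(x) \in \rho^{n+1}E'$. For each open $U$ with $x \in U \subseteq V$, the open set $f(U)$ meets $\rho^n E'$, so by induction $U$ meets $\rho^n E$. Thus $x \in \cl(\rho^n E)$. Also $f(x) \in E'_{n+1}$, so $x \in E_{n+1}$. Now apply (\ref{eq:alt}). \qed
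\end{proof}

Ranks thus behave like unreliable counters. A \defin{counter machine} has finitely many states, counters, and transitions $\tau = (q,o,q')$, where $o$ assigns to each counter one of $\kw{keep}$, $\kw{inc}$, $\kw{dec}$, $\kw{zero}$. The transition is \emph{enabled} at a vector $n$ of natural numbers if $n(i) > 0$ whenever $o(i) = \kw{dec}$, and $n(i) = 0$ whenever $o(i) = \kw{zero}$. Its result $\tau(n)$ is obtained by performing the increments and decrements.

We call the initial state $\load$. A \defin{lossy run} is an infinite sequence $(q_t,n_t)$ starting at $(\load,0)$ such that, for each $t$, some transition $\tau_t$ from $q_t$ to $q_{t+1}$ is enabled at $n_t$ and $n_{t+1} \leq \tau_t(n_t)$ componentwise. The run is \defin{exact} if equality always holds. The following is a version of Mayr's construction \cite{Ma03}; a proof is included in Appendix \ref{app:bud}.

\begin{lemma} \label{lem:bud}
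From a deterministic two-counter Minsky machine $N$, started with empty counters, one can compute a counter machine with no transition into $\load$ from another state, such that:
\begin{enumerate}
\item[(a)] if $N$ halts, some exact run with bounded counters leaves $\load$;
\item[(b)] if some lossy run leaves $\load$, then $N$ halts.
\end{enumerate}
\end{lemma}

\subsection{One Loop Suffices}

Fix $N$ and the machine of Lemma \ref{lem:bud}, and write $f$ for $f_a$ and $\Next$ for $\Next_a$. Take a primitive proposition for each state. In formulas, $q$ abbreviates the statement that the proposition for $q$ is true and those for the other states are false. Take also a proposition $p_i$ for each counter, and two more, $r$ and $h$. The first marks the points at which we check that a counter is nonzero, and the second is a signal to halt.

For $\tau = (q,o,q')$, let $\chi_\tau$ be the conjunction of $q \land \Next q' \land (r \to \Next r)$ with one formula for each counter $i$, chosen according to $o(i)$:
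$$\begin{array}{l@{\quad}l@{\qquad\quad}l@{\quad}l}
\kw{keep}: & p_i \leftrightarrow \Next p_i & \kw{inc}: & p_i \leftrightarrow \Next\rho p_i\\[2pt]
\kw{zero}: & \lnot p_i \land \lnot\Next p_i & \kw{dec}: & (\rho p_i \leftrightarrow \Next p_i) \land (r \to \Diamond p_i).
\end{array}$$

\begin{lemma} \label{lem:run}
Let $V_0,V_1,\ldots$ be open sets in a model, each meeting $\val{r}$, with $V_t \subseteq \val{\chi_{\tau_t}}$ and $V_{t+1} \subseteq f(V_t)$. Suppose $\tau_0$ has source $\load$ and $V_0$ misses every $\val{p_i}$. Then the transitions $\tau_t$ and the vectors $n_t(i) = \rk_{V_t}\val{p_i}$ form a lossy run.
\end{lemma}

\begin{proof}
The nonempty set $V_{t+1}$ satisfies both the target of $\tau_t$ and the source of $\tau_{t+1}$, so these agree. Also $n_0 = 0$, and $V_t \subseteq \mathrm{dom}(f)$. For $\kw{zero}$, we have $n_t(i) = n_{t+1}(i) = 0$. In the other cases we use Lemma \ref{lem:rnk} and (\ref{eq:pre}). For $\kw{keep}$, we get $n_{t+1}(i) \leq n_t(i)$. For $\kw{inc}$, we get $\rk_{V_{t+1}}\val{\rho p_i} \leq n_t(i)$, so $n_{t+1}(i) \leq n_t(i) + 1$. For $\kw{dec}$, the set $V_t$ contains an $r$-point and hence a $p_i$-point, so $n_t(i) > 0$ and $n_{t+1}(i) \leq \rk_{V_t}\val{\rho p_i} = n_t(i) - 1$. By induction all these ranks are finite. \qed
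\end{proof}

Now define
\begin{align*}
\chi &:= \textstyle\bigvee_\tau \Box\chi_\tau, &
\mathit{init} &:= \load \land r \land \Box\textstyle\bigwedge_i \lnot p_i,\\
\gamma &:= \lnot h \land \chi \land (r \to \Diamond(r \land \Next\lnot h)), &
\pi &:= \kw{while}\ \gamma\ \kw{do}\ a,\\
\Phi_* &:= \mathit{init} \land {*}\chi \land \lnot{*}\load, &
\Phi_{wh} &:= \mathit{init} \land \Box\Next_\pi(h \land \lnot\load).
\end{align*}
The formula $\Phi_{wh}$ describes an infinite run even though it demands that the loop terminate. This is where nondeterminism enters: each execution ends, but at each stage it cannot be ruled out that there will be one more.

\begin{proposition} \label{pro:red}
If $N$ halts, then $\Phi_* \land \Phi_{wh}$ is satisfied in a total model whose lattice of open sets is a product of finite chains. If $\Phi_{wh}$ is satisfied in any model, or $\Phi_*$ in any total model, then $N$ halts.
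\end{proposition}

\begin{proof}
Suppose $N$ halts. Take an exact run $(q_t,n_t)$ that leaves $\load$, with counters bounded by $m \geq 1$. Give $X = \Nats \times \{1,\ldots,m\} \times \Nats$ the product topology, where the first factor is discrete, the second has its up-sets as open sets, and the third has the topology generated by $\{0\}$ and $\Nats \setminus \{0\}$. The third coordinate is a hidden countdown:
$$f(t,j,k) = \begin{cases} (t+1,j,k) & \textrm{if } q_t = \load\\ (t+1,j,\max(k-1,0)) & \textrm{otherwise.} \end{cases}$$
This map is open, since counting down sends $\{0\}$ to itself and $\Nats \setminus \{0\}$ onto $\Nats$. Other atomic programs denote the identity.

At $(t,j,k)$, let the machine state be $q_t$, let $r$ hold iff $j = 1$, and let $h$ hold iff $k = 0$. Let $p_i$ hold iff $j \in J_{n_t(i)}$, where $J_n = \{n,n-2,n-4,\ldots\} \cap \{1,\ldots,m\}$. Then $J_0 = \emptyset$, and for $1 \leq n \leq m$ we have $\cl(J_n) = \{1,\ldots,n\}$ and $\rho J_n = J_{n-1}$. Hence $\chi_{\tau_t}$ holds at all points with first coordinate $t$, and $\Phi_*$ holds at $(0,1,1)$.

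For $k \neq 0$, every neighbourhood of $(t,1,k)$ contains $(t,1,2)$, which satisfies $r \land \Next\lnot h$. So $\val{\gamma}$ is the clopen set on which $k \neq 0$. From any $(0,j,k)$ with $k \neq 0$, the loop therefore runs until the countdown reaches $0$, and by then the machine has left $\load$ for good. Thus $\Phi_{wh}$ holds at $(0,1,1)$ as well. The space is a disjoint sum of spaces each having a finite chain of open sets, as required.

Next suppose $x \models \Phi_*$. Choose $\tau_t$ with $f^t(x) \models \Box\chi_{\tau_t}$, and set
$$V_0 = \Int\val{\chi_{\tau_0} \land \textstyle\bigwedge_i \lnot p_i}, \qquad V_{t+1} = f(V_t) \cap \Int\val{\chi_{\tau_{t+1}}}.$$
By induction, $f^t(x) \in V_t \cap \val{r}$. Lemma \ref{lem:run} gives a lossy run, which leaves $\load$ because $x \models \lnot{*}\load$. So $N$ halts.

Finally suppose $x_0 \models \Phi_{wh}$, and let $D = \val{\Next_\pi(h \land \lnot\load)}$. The semantics of the loop gives two facts about a point $y \in D$:
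\begin{enumerate}
\item[(i)] if $y \models \lnot h \lor \load$, the loop cannot exit at $y$, so $y \in \Int\val{\gamma}$;
\item[(ii)] if $y \in \Int\val{\gamma}$, then $f(y)$ is defined and lies in $D$.
\end{enumerate}
We construct open sets $U_t \subseteq D$ and points $x_t \in U_t$ satisfying $r \land (\lnot h \lor \load)$. Begin with $x_0$ and $U_0 = \Int(D \cap \val{\bigwedge_i \lnot p_i})$. Given $x_t$ and $U_t$, (i) yields a transition $\tau_t$ such that $x_t$ lies in
$$V_t = U_t \cap \Int\val{\gamma \land \chi_{\tau_t}}.$$
If the target of $\tau_t$ is $\load$, let $y = x_t$. Otherwise, use the last conjunct of $\gamma$ at $x_t$ to choose $y \in V_t$ satisfying $r \land \Next\lnot h$. Put $x_{t+1} = f(y)$ and $U_{t+1} = f(V_t)$. In both cases $x_{t+1} \models r \land (\lnot h \lor \load)$, and $U_{t+1} \subseteq D$ by (ii).

Lemma \ref{lem:run} applies to the sets $V_t$. If the resulting run never left $\load$, we would have $f^t(x_0) = x_t \in \Int\val{\gamma}$ for all $t$, contradicting $x_0 \in D$. So $N$ halts. \qed
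\end{proof}

The halting problem for two-counter machines with empty input is $\Sigma^0_1$-complete \cite{Mi67}. Proposition \ref{pro:red} and Corollary \ref{cor:re} therefore prove Theorem \ref{thm:deg}.

\subsection{Restricting the Topology}

The reduction needs sets of arbitrarily large finite rank. Could some constraint on observations restore axiomatizability while still allowing such sets? For constraints expressed by an intuitionistic formula, the answer is no. Given an intuitionistic propositional formula $\iota$, let $\mathcal{C}_\iota$ be the class of models whose Heyting algebra of open sets validates $\iota$.

\begin{theorem} \label{thm:dic}
If $\iota$ fails on some finite chain, then validity over $\mathcal{C}_\iota$ is decidable for each of $\Lwh$, $\LK$, and $\Lfc$. Otherwise it is $\Pi^0_1$-hard for each of them. The same holds over the total members of $\mathcal{C}_\iota$, where it also applies to $\Lst$.
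\end{theorem}

For example, partition topologies ($p \lor \lnot p$) have a decidable logic, in keeping with the decidability of single-agent $\mathsf{S5}$ knowledge with perfect recall \cite{HV89}. The logic of extremally disconnected topologies ($\lnot p \lor \lnot\lnot p$) is not recursively axiomatizable.

A \defin{stratification} of a space is a finite partition in which the closure of each cell is a union of cells. We preorder the cells by $w \leq z$ iff $w \subseteq \cl(z)$. The next lemma is proved in Appendix \ref{app:str}. Part (c) is a topological form of Segerberg's local finiteness theorem for logics of finite depth \cite{Se71}; see also \cite{BBLM17}.

\begin{lemma} \label{lem:str}
\begin{enumerate}
\item[(a)] The preorder of cells of a stratification validates every intuitionistic formula that the space validates.
\item[(b)] If a stratification of a model refines its partition into $\Sigma$-types, then its preorder of cells, labelled by their types, carries a quasimodel. The relations are serial if the model is total.
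\item[(c)] Suppose $\iota$ fails on the $n$-element chain. In a space that validates $\iota$, every partition with at most $k$ cells is refined by a stratification whose size is bounded by a computable function of $n$ and $k$.
\end{enumerate}
\end{lemma}

\begin{proof}[of Theorem \ref{thm:dic}]
If $\iota$ holds on all finite chains, the model built in Proposition \ref{pro:red} belongs to $\mathcal{C}_\iota$, so the same reduction applies.

Otherwise, fix a finite $\Gamma \subseteq \Lfc$ and a closed $\Sigma \supseteq \Gamma$. If $\Gamma$ is realized in $\mathcal{C}_\iota$, Lemma \ref{lem:str} gives a quasimodel of computably bounded size whose preorder validates $\iota$ and in which each member of $\Gamma$ belongs to a label. Conversely, any such quasimodel yields a chance model $C$ by Lemma \ref{lem:mar}, and $M_C$ realizes $\Gamma$. By Proposition \ref{pro:nul}(c), every state of $C$ is the root of a point of $M_C$. So the two have isomorphic lattices of open sets, and $M_C \in \mathcal{C}_\iota$. A finite search thus decides whether $\Gamma$ is realized in $\mathcal{C}_\iota$. For total models we search among serial quasimodels, and for $\LK$ we use Lemma \ref{lem:kno}. \qed
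\end{proof}

\section{Future Work} \label{sec:fut}

Under perfect recall, the language of knowability and while programs does not distinguish hidden determinism from partially observed finite-state chance, or either of them from measurement on the real line. Their common logic has a finite counterexample to every invalid formula, but no recursive axiomatization.

Some natural cases lie outside these results. If programs are continuous but not necessarily open, does the requirement that guards be observable make the logic of loops decidable? Our reduction uses both openness and a hidden countdown, so it does not apply. For which $\iota$ is the lower bound in Theorem \ref{thm:dic} exact? The construction by histories need not preserve $\iota$. Guards that contain $K$ are not covered, since they make the function denoted by a program depend on the agent's information. Finally, our language only distinguishes positive chance from zero chance, and it would be interesting to know how much numerical information can be added before finite representation fails.

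\appendix

\section{Proofs and Details} \label{app:prf}

\subsection{Eliminating knowledge} \label{app:kno}

\begin{proof}[of Lemma \ref{lem:kno}]
For $\phi \in \Lwh$, induction gives $\val{\phi}^U = U \cap \val{\phi}$. Call a formula \emph{flat} if it is a Boolean combination of formulas $\psi$ and $K\psi$ with $\psi \in \Lwh$. We first show that every formula is effectively equivalent to a flat one.

A flat $\phi$ can be written as $\bigvee_s(\kappa_s \land \phi_s)$, where $\phi_s \in \Lwh$ and the $\kappa_s$ are exclusive and exhaustive Boolean combinations of formulas $K\psi$. The truth of $\kappa_s$ depends only on $U$. Moreover, $f_\pi(U) \subseteq \val{\psi}$ iff $U \subseteq \val{\lnot\Next_\pi\lnot\psi}$. Let $\kappa_s^\pi$ result from $\kappa_s$ by replacing each $K\psi$ with $K\lnot\Next_\pi\lnot\psi$. Then
$$\Box\phi \equiv \bigvee_s(\kappa_s \land \Box\phi_s), \quad K\phi \equiv \bigvee_s(\kappa_s \land K\phi_s), \quad \Next_\pi\phi \equiv \bigvee_s(\kappa_s^\pi \land \Next_\pi\phi_s),$$
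and the claim follows by induction.

A flat formula is in turn equivalent to a disjunction of formulas of the form $\psi \land K\chi \land \bigwedge_j \lnot K\lnot\xi_j$, with $\psi,\chi,\xi_j \in \Lwh$. If such a disjunct holds at $(x,U)$, then $U \subseteq \val{\Box\chi}$, so the model realizes the set consisting of $\Box\chi \land \psi$ and all $\Box\chi \land \xi_j$. Conversely, if it realizes this set, the disjunct holds at $(x,\val{\Box\chi})$ for any $x \models \Box\chi \land \psi$. \qed
\end{proof}

\subsection{Typical networks} \label{app:nul}

\begin{proof}[of Proposition \ref{pro:nul}]
Call a Borel set of networks \emph{full} if it has measure $1$ under every $\mu_w$. Let $Y_0$ be what remains after deleting the set $\{\alpha \in \val{\phi} : \alpha(\eps) = w\}$ for each pair with $\mu_w\val{\phi} = 0$. There are countably many such pairs, so $Y_0$ is full.

Fix $w$ and $a$. A network $\alpha$ with root $w$ and with $\alpha(a)$ defined can be identified with a pair $(\zeta,\beta)$, where $\beta = \sigma_a\alpha$ and $\zeta$ is the restriction of $\alpha$ to words not beginning with $a$. On these networks, $\mu_w$ is the product of a probability measure $\nu_{w,a}$ with $\sum_{w'} P_a(w,w')\mu_{w'}$.

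Given $Y_n$, let $Y_{n+1}$ consist of those $\beta \in Y_n$ such that every defined shift of $\beta$ lies in $Y_n$, and
$$\nu_{w,a}\{\zeta : (\zeta,\beta) \in Y_n\} = 1 \quad \textrm{whenever } P_a(w,\beta(\eps)) > 0.$$
If $Y_n$ is full, then so is $Y_{n+1}$, by the product decomposition and Fubini's theorem. Hence $Y = \bigcap_n Y_n$ is full. It satisfies (a) by construction. It satisfies (b) because, for $\beta \in Y$, almost every $\zeta$ has $(\zeta,\beta) \in Y_n$ for all $n$. It satisfies (c) because it is full and contained in $Y_0$.

Choose from $Y$ one witness for each pair $(w,\phi)$ with $\mu_w\val{\phi} > 0$. Close this set under shifts and under a choice of witnesses for (b). The result is a countable $X \subseteq Y$ satisfying (a)--(c).

By (a) and (b), $\sigma_a(X_U) = X_{P_a(U)}$, so the shifts are open on $X$. They are total if $C$ is. We prove $\val{\phi}_{M_C} = X \cap \val{\phi}_C$ by induction; the atomic and Boolean cases are immediate. The interior of $X \cap \val{\phi}_C$ is $X_U$, where
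$$U = \Int\{w : X_{\{w\}} \subseteq \val{\phi}_C\} = \Int\{w : \mu_w\val{\phi}_C = 1\}.$$
The second equality is (c) for $\lnot\phi$. This settles $\Box\phi$. For $\Next_\pi\phi$, an execution starting in $X$ stays in $X$, where the two interpretations agree on $\phi$ and on the guards. \qed
\end{proof}

\subsection{The real line} \label{app:rea}

Call a nonempty Borel set $Z \subseteq \Reals$ \defin{thick} if its intersection with each open set is empty or uncountable. We use two classical facts: every uncountable Borel set of reals contains a Cantor set, and any two such sets are Borel isomorphic \cite[13.6, 15.6]{Ke95}.

\begin{lemma} \label{lem:thi}
Let $Z$ and $Z'$ be thick.
\begin{enumerate}
\item[(a)] For each nonempty countable $J$, there is a partition $(Z_j)_{j \in J}$ of $Z$ into thick sets that are dense in $Z$.
\item[(b)] Some Borel map sends each nonempty relatively open subset of $Z$ onto $Z'$.
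\end{enumerate}
\end{lemma}

\begin{proof}
List the rational open intervals meeting $Z$ as $B_0,B_1,\ldots$, each infinitely often. Choose a nonatomic probability measure $\eta_k$ on each $Z \cap B_k$. We recursively choose disjoint Cantor sets $C_k \subseteq Z \cap B_k$ that are null for every $\eta_j$. At stage $k$, the part of $Z \cap B_k$ not yet used has $\eta_k$-measure $1$, so it contains a Cantor set. That set splits into continuum many disjoint Cantor sets, of which all but countably many are null for every $\eta_j$.

For (a), distribute the $C_k$ so that each index in $J$ receives one inside each listed interval, and add the rest of $Z$ to any one piece. For (b), map each $C_k$ onto $Z'$ by a Borel isomorphism, and map the rest of $Z$ to a point of $Z'$. \qed
\end{proof}

The next lemma is the familiar Cantor set proof of the McKinsey--Tarski theorem \cite{MT44,BG05}, with attention to the size of the fibres. The \emph{cluster} of $w$ is the set of $z$ with $w \leq z \leq w$.

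\begin{lemma} \label{lem:mct}
Let $w$ be an element of a finite preorder and $I$ a bounded open interval. There is a continuous open surjection $g: I \to \up w$ with thick fibres.
\end{lemma}

\begin{proof}
We use induction on the size of $\up w$. It is enough to arrange that the fibres are thick and that each $x$ has arbitrarily small open neighbourhoods with image $\up g(x)$. If $\up w$ is a single cluster, split $I$ among its elements by Lemma \ref{lem:thi}(a).

Otherwise let $z_0,\ldots,z_{s-1}$ be the elements strictly above $w$. Let $Z$ be the middle-thirds Cantor set of $\cl(I)$, without the endpoints of $I$. Split $Z$ among the elements of the cluster of $w$ by Lemma \ref{lem:thi}(a). On each interval removed at stage $j$, use the map onto $\up z_{j \bmod s}$ given by induction. Every neighbourhood of a point of $Z$ meets all the pieces of $Z$ and contains removed intervals of all sufficiently late stages, so its image is $\up w$. The other points are handled by induction. Each fibre is a nonempty countable union of thick sets, and so is thick. \qed
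\end{proof}

\begin{proof}[of Proposition \ref{pro:rea}]
The open sets of the finite space $W$ are the up-sets of a preorder. Choose bounded open intervals $I_w$, for $w \in W$, with disjoint closures, and let $O$ be their union. Lemma \ref{lem:mct} gives a continuous open surjection $g: O \to W$ with thick fibres.

Let $X$ be the countable set of points of $M_C$. Split each fibre $g^{-1}(w)$ into dense thick sets $Z_\alpha$, one for each $\alpha \in X_{\{w\}}$, and let $\tilde g: O \to X$ take the value $\alpha$ on $Z_\alpha$. Then $\tilde g^{-1}(X_U) = g^{-1}(U)$, and by density $\tilde g(V) = X_{g(V)}$ for open $V \subseteq O$. So $\tilde g$ is a continuous open surjection.

By Lemma \ref{lem:thi}(b), we can define $f_a$ on $Z_\alpha$ so that it sends each nonempty relatively open subset onto $Z_{\sigma_a\alpha}$. We leave it undefined there if $\sigma_a\alpha$ is undefined. On the thick set $\Reals \setminus O$, let $f_a$ send each nonempty relatively open subset onto $\Reals$. This map is Borel, and it is total if $\sigma_a$ is. If an open set $V$ meets $\Reals \setminus O$, then $f_a(V) = \Reals$. Otherwise $f_a(V) = \tilde g^{-1}(\sigma_a(\tilde g(V)))$. Hence $f_a$ is open.

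Let $p$ denote $g^{-1}(v(p))$. The set $O$ is open and invariant, $\tilde g \circ f_a = \sigma_a \circ \tilde g$ as partial functions on $O$, and preimages under $\tilde g$ commute with interior. By induction on $\phi$, for $x \in O$ we have $x \models \phi$ iff $\tilde g(x) \models \phi$. As $\tilde g$ is onto, the result follows. \qed
\end{proof}

\subsection{A finite basis} \label{app:kru}

We use the following consequence of Kruskal's theorem \cite{Kr60}. In any infinite sequence of finite rooted trees labelled from a finite set, some tree maps into a later one by a function that preserves labels and the descendant relation.

\begin{proof}[of Lemma \ref{lem:kru}]
For $w \in W$, let $T(w)$ be the tree of strictly increasing sequences $s = (w_0 < \cdots < w_n)$ with $w_0 = w$, ordered by extension. It is finite. Write $\bar s$ for $w_n$. Label $s$ with three items: whether it is the root, the label $\lambda(\bar s)$, and the set of labels in the cluster of $\bar s$.

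Suppose $e: T(w) \to T(w')$ preserves labels and descendants. Let $y Z y'$ iff $\lambda(y) = \lambda(y')$ and, for some node $s$, $y$ is in the cluster of $\bar s$ and $y'$ is in the cluster of $\overline{e(s)}$. Since $e$ sends root to root, $w Z w'$.

We check that $Z$ is a simulation. Let $y Z y'$ by way of $s$, and let $z \geq y$. If $z$ is in the cluster of $y$, then the cluster of $y'$ has an element $z'$ with the same label, and $z Z z'$. Otherwise appending $z$ to $s$ gives a node $s'$, and $z' = \overline{e(s')}$ satisfies $z' \geq y'$ and $z Z z'$. Thus $w \sqsubseteq w'$.

If there were no finite set $B$ as required, we could recursively choose states $b_0,b_1,\ldots$ with $b_i \not\sqsubseteq b_j$ for all $i < j$. The trees $T(b_i)$ would then contradict Kruskal's theorem. \qed
\end{proof}

\subsection{Computing on a budget} \label{app:bud}

\begin{proof}[of Lemma \ref{lem:bud}]
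The states are $\load$ and those of $N$, which we assume has a single halting state. Besides the counters $c_1,c_2$ of $N$, we use a budget $b$ and a counter $u$ for spent units. Counters not mentioned in a transition are kept. There are four kinds of transition.
\begin{itemize}
\item \emph{Loading.} At $\load$, either increment $b$ and stay, or pass to the start state of $N$.
\item \emph{Simulation.} Follow the instructions of $N$. An increment of $c_i$ also decrements $b$. A decrement of $c_i$ also increments $u$. A successful zero test also decrements $b$ and increments $u$.
\item \emph{Clean-up.} At the halting state, decrement one of $c_1,c_2,u$, increment $b$, and stay.
\item \emph{Restart.} At the halting state, test that $c_1 = c_2 = 0$ and pass to the start state of $N$.
\end{itemize}
If $N$ halts in $m$ steps, load $b = m$, and then forever repeat the simulation, a complete clean-up, and a restart. This proves (a).

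For (b), take a lossy run that leaves $\load$. All later transitions preserve $b + c_1 + c_2 + u$, and any loss decreases this sum. So the run is exact from some point on. Simulation steps decrease $2b + c_1 + c_2$, and clean-up steps decrease $c_1 + c_2 + u$, so neither phase can last forever. Hence there are infinitely many restarts. Between two consecutive restarts in the exact part of the run lies a halting computation of $N$ from empty counters. \qed
\end{proof}

\subsection{Stratifications} \label{app:str}

\begin{proof}[of Lemma \ref{lem:str}]
(a) Let $g$ send each point to its cell. The preimage of a down-set is a finite union of closures of cells, so $g$ is continuous. An open set that meets $w \subseteq \cl(z)$ also meets $z$, so $g$ is open. Since $g$ is onto, $g^{-1}$ embeds the Heyting algebra of up-sets into that of open sets.

(b) Let $S_a = \{(g(x),g(f_a(x))) : x \in \mathrm{dom}(f_a)\}$, which is serial if $f_a$ is total. (Q1) is clear, and (Q2) holds because $g^{-1}$ commutes with interior. The image of an up-set $U$ under $S_a$ is the up-set $g(f_a(g^{-1}(U)))$, which gives (Q3). Every edge of an execution graph is the image of an actual execution step, and every terminating execution projects to a path. Since labels are types, (Q4) and (Q5) follow.

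(c) The \emph{depth} of a space $X$ is the supremum of the lengths $d$ of sequences $X = F_1 \supseteq \cdots \supseteq F_d \neq \emptyset$ of closed sets, each nowhere dense in its predecessor. The empty space has depth $0$. Given such a sequence, put $F_{d+1} = \emptyset$. Then $F_i \setminus F_{i+1}$ has closure $F_i$, so these sets form a stratification whose preorder is a $d$-element chain. By (a), a space validating $\iota$ has depth less than $n$.

We show by induction on $d$ that, in a space of depth at most $d$, a partition with at most $k$ cells is refined by a stratification with at most $s(d,k)$ cells, where
$$s(0,k) = 0, \qquad s(d+1,k) = k2^k + s(d,\, k2^{k2^k}).$$
For the inductive step, let $c(x)$ be the set of cells whose closures contain $x$. Let $F$ be the union of the boundaries of these finitely many closures, and let $G = X \setminus F$. Then $F$ is closed and nowhere dense, so it has depth at most $d$. On $G$, the function $c$ is locally constant.

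Partition $G$ by the original cell and the value of $c$. This gives at most $k2^k$ pieces. If $E$ is such a piece, with value $c_0$, then $\cl(E) \cap G = \{x \in G : c(x) = c_0\}$, which is a union of pieces. Next partition $F$ by the original cell and by membership in each of the sets $\cl(E)$. Use the inductive hypothesis to refine this to a stratification of $F$. Each $\cl(E) \cap F$ is a union of its cells, and closures in $F$ are closures in $X$. So these cells, together with the pieces of $G$, stratify $X$. \qed
\end{proof}

\end{document}
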